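\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Tilted Feature Matching:\\ Provable Nonlinear Domain Generalization\\ with a Constant Number of Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many training environments does it take to learn a predictor that ignores spurious features? For linear observations of Gaussian latent variables with smoothed covariances, \citet{chen} proved that iterative feature matching succeeds after $O(\log d_s)$ rounds of fresh environments, where $d_s$ is the spurious dimension. Two environments are now known to suffice in that linear model, but guarantees for general nonlinear observations still ask for $\Omega(d_s)$. We allow an arbitrary injective observation map, and assume that the optimal invariant score lies in the span of $N$ fixed features. We give a feature matching algorithm that, with infinite samples per environment, recovers this score with probability one from $O(\log N)$ environments. For $N\le\exp(d_s^{1/4})$ it needs only $O(1+\log N/\log d_s)$, which is a constant whenever $N$ is polynomial in $d_s$. This rate is tight for the algorithm, even if entire distributions are matched. If the features are polynomials of any degree in the spurious variables, two environments suffice.
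\end{abstract}

\section{Introduction}

A classifier trained on data from a few sources is often deployed on data from new ones. Correlations that held during training may then weaken or reverse. Domain generalization asks for a predictor that survives such changes. New sources are usually harder to obtain than new samples, so a basic measure of an algorithm is its \emph{environment complexity}: the number of training distributions it needs to find the best predictor based on invariant features.

Two approaches are common. Invariant Risk Minimization \citep{irm} seeks features on which one classifier is optimal in every environment. Distribution matching \citep{ganin,coral} seeks features whose law, possibly given the label, is the same in every environment. In a Gaussian model with $d_s$ spurious coordinates, the first approach needs more than $d_s$ environments \citep{rosenfeld}. For the second, \citet{chen} randomly perturbed the spurious covariances and showed that Iterative Feature Matching (IFM) succeeds in $O(\log d_s)$ rounds, each using $\widetilde O(1)$ new environments. The ISR-Cov algorithm of \citet{isr}, and a similar algorithm in Appendix C of \citet{chen}, reduce the total to two.

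These upper bounds require the observation to be a linear function of the latent variables, and \citet{chen} leave the nonlinear case open. Passing to nonlinear features does not reduce it to the linear case. Such features can couple the invariant and spurious variables, and then the linear methods break down (Section~\ref{sec:lower}). Identifiability theory does cover general smooth observation maps, but it uses a number of environments linear in $d_s$ \citep{kong,li}.

We extend the main theorem of \citet{chen} to every injective observation map, and lower its environment complexity at the same time. The learner is given a \emph{dictionary} of $N$ features, such as the last layer of a pretrained network. Some linear combination of them is the optimal invariant score. Apart from this and a moment condition, they are arbitrary measurable functions. We prove three results.
\begin{itemize}
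\item Our algorithm recovers the invariant score almost surely from $2\log_2(N+1)+3$ environments. When $N\le\exp(d_s^{1/4})$, it needs only $O(1+\log N/\log d_s)$ (Theorem~\ref{thm:main}).
\item Two environments suffice when the features are polynomials in the spurious variables, whatever their number and degree (Theorem~\ref{thm:poly}). This contains the linear model.
\item For general dictionaries the rate $\log N/\log d_s$ is tight for our matching rule (Theorem~\ref{thm:lower}).
\end{itemize}
To our knowledge, the first result is the first guarantee of recovery from $o(d_s)$ environments in this model under general nonlinear observations.

The idea is that a few environments determine many more. The likelihood ratio between two environments depends only on the spurious variables. Reweighting the data by any function of these ratios therefore changes the spurious variables and leaves the invariant ones alone. We match features across all such \emph{tilted} environments. The log-likelihood ratios are random quadratic polynomials in the spurious variables, and our main technical result shows that very few random quadratics separate all members of any fixed finite-dimensional space of densities.

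\subsection{Additional related works}

\paragraph{Identifiability from few environments.}
\citet{isr2} extend ISR to further prediction tasks. For smooth invertible observations and conditionally independent latent coordinates, \citet{kong} use $2d_s+1$ domains and \citet{li} use $d_s+1$. They need no dictionary and identify latent variables, so our results do not subsume theirs. For piecewise affine maps \citep{kivva} and polynomial maps with full-rank coefficient matrices (see \citealp{ahuja}), the latents can be identified up to an affine map, which leads back to the linear case. Our theorems need no such reduction. \citet{lee} learn causal representations from few environments under linear mixing. \citet{montagna} identifies a causal graph on observed variables from a constant number of environments.

\paragraph{Reweighting.}
\citet{tang} use likelihood ratios between environments to assess invariance. The closest algorithm is that of \citet{yang}, who create synthetic environments by reweighting one distribution along the candidate prediction. Their identification result assumes that every feasible predictor is orthogonal to the noise. Our Lemma~\ref{lem:recover} is an analogous reduction, and most of this paper is spent proving the orthogonality it needs.

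\paragraph{Proof techniques.}
We borrow several tools from polynomial identity testing: concentration on monomials of small support after a shift \citep{ass,afgs}, maps that detect such monomials \citep{sv,vmm}, and random monomial substitutions \citep{ks}. Passing to Borel-fixed spaces is standard in the theory of generic initial ideals \citep[\S15.9]{eisenbud}. Theorem~\ref{thm:poly} is a second-moment relative of the quadratic case of the unlinking problem of \citet{klr}. The lower bound uses divergence-free vector fields, in the spirit of the measure-preserving counterexamples of \citet{hp}.

\section{Preliminaries}

\subsection{Domain generalization}

There are $E$ training environments. Environment $e\in[E]$ is a distribution $P_e$ of an input $X$ and a label $Y\in\{\pm1\}$. We write $\E_e$, $\Var_e$ and $\Cov_e$ for moments under $P_e$. As in \citet{rosenfeld}, \citet{chen} and \citet{isr}, each environment has infinitely many samples, so the learner knows $P_1,\dots,P_E$. It returns a real score and predicts with its sign.

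\subsection{Baseline algorithms}

In each round, IFM keeps a subspace of largest dimension on which the class-conditional covariances of a new group of environments agree. ISR-Cov keeps the kernel of the difference of two class-conditional covariance matrices. ISR-Mean \citep{isr} keeps the directions whose class-conditional means agree across the observed environments. Each method then fits a classifier on what remains.

\section{Problem setup}

Let $\nu_{+1},\nu_{-1}$ be mutually absolutely continuous distributions on $\R^r$, and let $d_s\ge2$. Environment $e$ is generated by
\begin{align*}
Y&\sim\mathrm{unif}\{\pm1\}, & Z_1\mid Y&\sim\nu_Y,\\
Z_2\mid Y&\sim\mathcal N(Y\mu_e,\Sigma_e)\ \text{ on }\R^{d_s}, & X&=f(Z_1,Z_2).
\end{align*}
The invariant variables $Z_1$ and spurious variables $Z_2$ are independent given $Y$. The unknown map $f$ is an injective Borel map into a Euclidean space. Such a map has a Borel inverse on its image, so we identify functions of $X$ with functions of $(Z_1,Z_2)$.

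A \emph{test environment} replaces the two laws of $Z_2\mid Y$ by arbitrary distributions with densities. The \emph{invariant score} is
\[
h=\log\frac{d\nu_{+1}}{d\nu_{-1}}(Z_1).
\]
Its sign has the same risk in every test environment, and is Bayes optimal when $Z_2$ is independent of $Y$. It therefore minimizes the worst-case test risk.

\begin{assumption}[Dictionary]\label{ass:dict}
The learner is given measurable features $\psi=(\psi_1,\dots,\psi_N)$ of $X$, with span $V$. These features and $h$ have finite moments of all orders under $P_1$.
\end{assumption}

\begin{assumption}[Smoothed covariances]\label{ass:smooth}
First $f$, $\psi$, $\nu_{\pm1}$ and $\mu_1,\dots,\mu_E$ are fixed arbitrarily. Then the positive definite matrices $\Sigma_1,\dots,\Sigma_E$ are drawn independently, each from a distribution with a density on the symmetric matrices.
\end{assumption}

Both assumptions hold throughout. The model of \citet{chen}, with invertible mixing, is the following special case: $\nu_{\pm1}$ are Gaussian with opposite means and a common covariance, $f$ is linear, $\psi(x)=x$, and $\Sigma_e=\overline\Sigma_e+G_eG_e^\top$ with $G_e$ a square standard Gaussian matrix. In that case $h\in V$, and $h$ is their optimal invariant predictor up to scale. We need no bound on $\|\overline\Sigma_e\|$, and the learner need not know $r$ or $d_s$.

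\section{Main results}

\subsection{Tilted feature matching algorithm}

The training distributions determine the functions
\[
T(x)=\Big(\log\frac{dP_e(\cdot\mid y)}{dP_1(\cdot\mid y)}(x)\Big)_{2\le e\le E,\ y=\pm1},
\qquad
\lambda(x)=\log\frac{dP_1(\cdot\mid +1)}{dP_1(\cdot\mid -1)}(x).
\]
These are the logits of the optimal domain classifiers and of the optimal label classifier in environment 1. A weight $w\ge0$ defines a \emph{tilted environment}, whose class-conditional laws are proportional to $w(T(x))\,dP_1(x\mid y)$. Every training environment has this form.

\begin{definition}
A feature $g\in V$ is \emph{$k$-matched} if $\E_1[g^j\mid Y,T]=\E_1[g^j\mid Y]$ for $j=1,\dots,k$. Equivalently, its first $k$ class-conditional moments agree in all tilted environments with bounded weights.
\end{definition}

\begin{algorithm}[ht]
\caption{Tilted Feature Matching (TFM)}
\begin{algorithmic}[1]
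\Require Training distributions $P_1,\dots,P_E$, dictionary $\psi$, order $k\ge1$.
\State Form $T$ and $\lambda$.
\State Among $k$-matched $g\in V$, minimize $\cL(g)=\sum_{y=\pm1}\Var_1(\lambda-g\mid Y=y)$.
\State Return $\widehat h=g+\log\E_1[e^{-g}\mid Y=1]$.
\end{algorithmic}
\end{algorithm}

For $k=1$, the feature $c^\top\psi$ is matched exactly when $c$ lies in the kernel of $\E_1[\Delta\Delta^\top]$, where $\Delta=\E_1[\psi\mid Y,T]-\E_1[\psi\mid Y]$. Step 2 is then least squares on a subspace.

For an integer $M\ge1$, define $m(M)$ as the smallest of the following numbers:
\begin{enumerate}
\item[(i)] $\lfloor\log_2M\rfloor+1$;
\item[(ii)] $5a-1$, for any integers $a\ge1$, $b\ge2$ with $M\le b^a$ and $2a^3b^2\le d_s$.
\end{enumerate}
Put $E^*(M)=2m(M)+1$. Both quantities are nondecreasing in $M$.

\begin{theorem}[TFM upper bound]\label{thm:main}
Suppose $h\in V$ and $E\ge E^*(N+1)$. With probability one, TFM of any order $k\ge1$ returns $\widehat h=h$. Moreover $E^*(N+1)\le2\log_2(N+1)+3$ for all $N$, and
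\[
E^*(N+1)=O\Big(1+\frac{\log N}{\log d_s}\Big)\qquad\text{for }N\le\exp(d_s^{1/4}),
\]
with an absolute implied constant.
\end{theorem}

The equality $\widehat h=h$ holds almost surely in every training and test environment. The same argument shows that matching certifies invariance, whether or not $h\in V$.

\begin{theorem}[Matched moments transfer]\label{thm:transfer}
Suppose every $\mu_e\ne0$ and $E\ge E^*\big(\binom{N+k}{k}\big)$. With probability one, every $k$-matched $g\in V$ has the same first $k$ class-conditional moments in $P_1$ and in every test environment where they exist.
\end{theorem}

For $k=2$, every matched predictor thus has equal training and test squared loss. Some condition on the means is needed here: if they all vanish, every odd function of $Z_2$ in $V$ is $1$-matched.

For polynomial features the dependence on $N$ disappears.

\begin{theorem}[Two environments for polynomial features]\label{thm:poly}
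Suppose each $\psi_i(f(z_1,z_2))$ is a finite sum $\sum_\alpha c_{i,\alpha}(z_1)z_2^\alpha$ with measurable coefficients, and $E\ge2$. With probability one, every $2$-matched feature is a function of $Z_1$ alone. If also $h\in V$, then TFM of order $2$ returns $h$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:transfer} are proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:poly} in Appendix~\ref{app:poly}.

\subsection{Linear methods do not extend, and the rate is tight}\label{sec:lower}

\paragraph{Applying the baselines to the dictionary fails.}
Take $r=1$, $Z_1\mid Y\sim\mathcal N(Y,1)$ and $\psi=(Z_1,Z_1Z_{2,1}^2)$, so that $h=2\psi_1$. For any two environments, the class-conditional covariances of $\psi$ differ by
\[
\begin{pmatrix}0&\beta\\ \beta&*\end{pmatrix},\qquad \beta=\E_e Z_{2,1}^2-\E_{e'}Z_{2,1}^2\ne0\quad\text{almost surely}.
\]
This matrix has trivial kernel and the direction of $h$ is not an eigenvector, so ISR-Cov misses $h$. The covariances agree on two lines, and a round of IFM on this pair may keep the wrong one.

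Next take a dictionary consisting of $h$ and $N-1$ functions of $Z_2$ that are linearly independent modulo constants. Matching the observed means imposes $2(E-1)$ linear conditions. Hence ISR-Mean cannot exclude all purely spurious features unless $E\ge(N+1)/2$.

\paragraph{Matching more moments does not improve the rate.}

\begin{theorem}[TFM lower bound]\label{thm:lower}
Suppose $2E+1\le d_s$. There is an instance with Gaussian $\nu_{\pm1}$, nonzero means, $h\in V$ and $N=1+\binom{d_s+4E+5}{d_s}$ in which the following holds with probability one. Some $g\in V$ has the same class-conditional law in every tilted environment, yet $\cL(g)<\cL(h)$. In particular, TFM does not return $h$ for any order $k$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. This $N$ is at most $1+(d_s+1)^{4E+5}$. Thus the worst-case environment complexity of TFM is $\Theta(1+\log N/\log d_s)$ throughout the range $N\le\exp(d_s^{1/4})$. The theorem also explains the order of choices in Assumption~\ref{ass:smooth}. An adversary who saw the covariances first could use the two-element dictionary $(h,g)$.

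\section{Proof of the main upper bound}\label{sec:proof}

From now on write $n=d_s$, and let $z\in\R^n$ denote a value of $Z_2$. Put $\Lambda_e=\Sigma_e^{-1}$, $\eta_e=\Lambda_e\mu_e$ and
\[
Q_e(z)=-\tfrac12z^\top(\Lambda_e-\Lambda_1)z,\qquad \ell_e(z)=(\eta_e-\eta_1)^\top z .
\]
Likelihood ratios are preserved by the injective map $f$. So the $(e,y)$ entry of $T$ is $Q_e(Z_2)+y\ell_e(Z_2)$ plus a constant. In particular, each $Q_e(Z_2)$ and $\ell_e(Z_2)$ is a function of $T$. Likewise
\begin{equation}\label{eq:logit}
\lambda=h+2\eta_1^\top Z_2 .
\end{equation}

\begin{lemma}\label{lem:recover}
Suppose $h\in V$, and every $k$-matched $g$ satisfies $\Cov_1(g,\eta_1^\top Z_2\mid Y=y)=0$ for both $y$. Then TFM of order $k$ returns $h$.
\end{lemma}
\begin{proof}
Given $Y$, the score $h$ is independent of $Z_2$, so it is $k$-matched. By \eqref{eq:logit} and the hypothesis, every $k$-matched $g$ satisfies
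\[
\cL(g)=\cL(h)+\sum_y\Var_1(h-g\mid Y=y).
\]
The two class-conditional laws are equivalent, so every minimizer is $h$ plus a constant. Step 3 removes the constant because $\E_1[e^{-h}\mid Y=1]=1$.
\end{proof}

To verify the hypothesis, we show that a feature whose conditional mean does not vary with $T$ has a conditional mean that does not vary with $Z_2$. Let $\cQ$ be the space of real polynomials on $\R^n$ of degree at most two with no constant term. For $q=(q_1,\dots,q_m)\in\cQ^m$ and $\alpha\in\mathbb Z_{\ge0}^m$, write $q^\alpha=\prod_jq_j^{\alpha_j}$.

\begin{lemma}[Main lemma]\label{lem:main}
Let $W\subset L^1(\R^n)$ be a subspace of dimension at most $M$. Suppose that, for some $\delta>0$, every $v\in W$ satisfies $\int|v|e^{\delta\|z\|^2}dz<\infty$. Let $m=m(M)$. For Lebesgue-almost every $q\in\cQ^m$, the only $v\in W$ with $\int v\,q^\alpha\,dz=0$ for all $\alpha$ is $v=0$.
\end{lemma}

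We prove this by tilting so strongly that the Gaussian weight concentrates at the critical point of a quadratic. This leads to a question about the set traced by such critical points.

\begin{definition}
Let $\theta_0,\dots,\theta_\kappa$ be polynomials of degree at most two on $\C^n$, where $\theta_0$ has invertible Hessian. Their \emph{critical map} is the rational map sending $t\in\C^\kappa$ to the critical point of $\theta_0+\sum_jt_j\theta_j$. A rational map $\zeta$ \emph{hits} a linear space $P\subset\C[z_1,\dots,z_n]$ if $p\circ\zeta\not\equiv0$ for every nonzero $p\in P$.
\end{definition}

\begin{lemma}[Reduction to polynomials]\label{lem:reduce}
If the conclusion of Lemma~\ref{lem:main} fails, then some space of polynomials of dimension at most $M$ is hit by no critical map with $m-1$ parameters.
\end{lemma}

\begin{lemma}[Hitting polynomials]\label{lem:hit}
Every space of polynomials of dimension at most $M$ is hit by a critical map with $m(M)-1$ parameters.
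\end{lemma}

These two lemmas, proved in Appendices~\ref{app:reduce} and~\ref{app:hit}, together give Lemma~\ref{lem:main}.

\begin{corollary}\label{cor:complete}
Suppose every $\mu_e\neq0$ and $E\ge E^*(M)$. Fix a space $\mathcal G$ of functions of $X$ that has dimension at most $M$, contains the constants and lies in $L^2(P_1)$. With probability one, every $g\in\mathcal G$ with $\E_1[g\mid Y,T]=\E_1[g\mid Y]$ satisfies $\E_1[g\mid Y,Z_2]=\E_1[g\mid Y]$.
\end{corollary}
\begin{proof}
Condition on $\Sigma_1$ and fix $y$. Let $p_y$ be the density of $\mathcal N(y\mu_1,\Sigma_1)$, and set
\[
u_g(z)=\int g(f(z_1,z))\,d\nu_y(z_1),\qquad W=\{u_gp_y:g\in\mathcal G\}.
\]
Each $u_g$ lies in $L^2(p_y)$. By Cauchy--Schwarz, $W$ meets the integrability condition of Lemma~\ref{lem:main} for small $\delta$.

Let $q_j=Q_{2j}+\ell_{2j+1}$ for $j\le m=m(M)$. The matrices $\Lambda_2,\dots,\Lambda_{2m+1}$ are independent and have densities. For $\mu\ne0$, the linear map $\Lambda\mapsto\Lambda\mu$ sends the symmetric matrices onto $\R^n$. Hence $q$ has a density on $\cQ^m$, and almost surely it satisfies the conclusion of Lemma~\ref{lem:main}.

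Now let $g$ satisfy the hypothesis, and put $v=(u_g-\E_1[g\mid Y=y])p_y\in W$. Each $q^\alpha(Z_2)$ is a function of $T$, so $\int vq^\alpha\,dz=0$ for all $\alpha$. Therefore $v=0$, and $u_g$ is constant almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If every $\mu_e\neq0$, Corollary~\ref{cor:complete} with $\mathcal G=V+\R$ gives the hypothesis of Lemma~\ref{lem:recover}. If some $\mu_e=0$, then $\eta_1^\top Z_2=-\ell_e(Z_2)$ is a function of $T$, and that hypothesis follows from the definition of matching. In both cases TFM returns $h$.

The first bound on $E^*$ comes from (i). For the second, take
\[
b=\lfloor n^{1/8}/2\rfloor,\qquad a=\lceil\log(N+1)/\log b\rceil .
\]
Once $n$ exceeds an absolute constant, we have $b\ge2$ and $a\le n^{1/4}$, so $2a^3b^2\le n$. Then (ii) gives $E^*(N+1)\le10a-1$. For smaller $n$, the size $N$ is bounded and (i) suffices.
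\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Apply Corollary~\ref{cor:complete} to the polynomials of degree at most $k$ in $\psi$. For $k$-matched $g$ and $j\le k$, the function $u_{g^j}$ is then constant almost everywhere. The $j$th class-conditional moment in a test environment is the integral of this function against a density.
\end{proof}

\section{Conclusion}

Given a dictionary of polynomial size that spans the invariant score, a constant number of smoothed environments determines that score, however nonlinear the observations are. Our results are theoretical and concern infinite samples. TFM uses exact likelihood ratios, and our proofs give no bound on the samples needed to estimate them well enough. The lower bound applies to our matching rule, and we do not know whether it holds for all algorithms. It also remains open to treat non-Gaussian spurious variables, and dictionaries learned from the same environments that are used for matching.

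\appendix
\section{Appendix}

We use the following observation twice.

\begin{lemma}\label{lem:limit}
Suppose rational maps $\zeta_i$ converge to a rational map $\zeta$ pointwise on a nonempty open set. If $\zeta$ hits a finite-dimensional space $P$, then so does $\zeta_i$ for all large $i$.
\end{lemma}
\begin{proof}
Otherwise, for infinitely many $i$ there is $p_i\in P$ of norm one with $p_i\circ\zeta_i\equiv0$. A subsequence converges to some $p\neq0$. Then $p\circ\zeta$ vanishes on an open set, and hence identically.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

Let $v=(v_1,\dots,v_{M'})$ be a basis of $W$, where $M'\le M$.

\paragraph{Step 1: a polynomial family of solutions.}
Let $H(q)$ be the matrix with rows indexed by $\alpha$ and entries $H_{\alpha i}(q)=\int v_iq^\alpha\,dz$. These entries are polynomials in the coefficients of $q$. By hypothesis, $H(q)$ has rank less than $M'$ on a set of positive measure. All its $M'\times M'$ minors therefore vanish identically, so it has a nonzero kernel over the field of rational functions of $q$. Clearing denominators gives a polynomial vector $c(q)\not\equiv0$ with
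\begin{equation}\label{eq:moments}
\int c(q)^\top v(z)\,q^\alpha(z)\,dz=0\qquad\text{for all $q$ and $\alpha$.}
\end{equation}

\paragraph{Step 2: concentrating at a critical point.}
Suppose every $q_j$ has negative definite Hessian. For small $\varepsilon>0$, the function
\[
\tau\mapsto\int c(q)^\top v(z)\exp\Big(\sum_j\tau_jq_j(z)\Big)dz
\]
is holomorphic on $\{\tau\in\C^m:\operatorname{Re}\tau_j>-\varepsilon\text{ for all }j\}$. This follows from the integrability assumption, since each $q_j$ is bounded above and grows at most quadratically. By \eqref{eq:moments}, all its derivatives vanish at $0$, so it is identically zero.

Fix $t\in(0,\infty)^{m-1}$, and let $z$ be the maximizer of $\theta=q_m+\sum_{j<m}t_jq_j$. Take $\tau=K(t,1)$ with $K>0$. After normalization, $e^{K\theta}$ is the Gaussian density with mean $z$ and covariance $K^{-1}(-\nabla^2\theta)^{-1}$. As $K\to\infty$, the average of an $L^1$ function against this density tends to its value at $z$, provided $z$ is a Lebesgue point \citep[Ch.~I, Theorem 1.25]{sw}. Hence
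\begin{equation}\label{eq:point}
c(q)^\top v(z)=0\qquad\text{if $z$ is a Lebesgue point of $v$.}
\end{equation}

\paragraph{Step 3: replacing $v$ by polynomials.}
Let $\omega=(q_1,\dots,q_{m-1},t,A)$, where $A$ is a symmetric matrix. Define $q(z,\omega)\in\cQ^m$ by appending the polynomial
\[
q_m(x)=x^\top Ax-2z^\top Ax-\sum_{j<m}t_jq_j(x).
\]
This parametrizes all pairs $(q,t)$ for which $z$ is a critical point of $q_m+\sum_{j<m}t_jq_j$, over both $\R$ and $\C$.

Fix a Lebesgue point $z$. Step 2 applies to a nonempty open set of $\omega$: take $A$ and the Hessians of $q_1,\dots,q_{m-1}$ negative definite, and take $t$ positive and small. By \eqref{eq:point}, $c(q(z,\omega))^\top v(z)$ is the zero polynomial in $\omega$. Collecting the coefficients of the monomials in $\omega$ gives
\[
B(z)v(z)=0\qquad\text{for almost every }z,
\]
where $B$ is a finite matrix of polynomials in $z$.

Choose a basis of $\ker B$ over $\R(z)$ consisting of polynomial vectors. Outside a proper algebraic set, $B(z)$ has its generic rank and these vectors stay independent, so they span $\ker B(z)$. Suppose every basis vector $p$ satisfied $c(q)^\top p(z)\equiv0$. Then for each $q$ we would have $c(q)^\top v=0$ almost everywhere. This is impossible, since $c\not\equiv0$ and the $v_i$ are linearly independent.

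So there is a polynomial vector $p$ with $Bp=0$ for which $F(z,q)=c(q)^\top p(z)$ is a nonzero polynomial. The equation $Bp=0$ says that
\begin{equation}\label{eq:identity}
F(z,q(z,\omega))\equiv0 .
\end{equation}
This polynomial identity also holds for complex arguments.

\paragraph{Step 4: the space $P$.}
Let $P$ be the complex span of the entries of $p$, so $\dim P\le M$. Constant terms do not affect critical points. Thus any critical map with $m-1$ parameters comes from a complex tuple $q$, with $\theta_0=q_m$. If $F(\cdot,q)\ne0$, then by \eqref{eq:identity} this element of $P$ vanishes on the critical map, which therefore does not hit $P$. Such tuples $q$ are dense. By Lemma~\ref{lem:limit}, no critical map hits $P$. \qed

\subsection{Proof of Lemma~\ref{lem:hit}}\label{app:hit}

We first reduce to spaces of monomials. Call $P$ \emph{stable} if it is spanned by monomials and is closed under the operators $\partial_j$ and $z_i\partial_j$ for $i<j$.

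\begin{lemma}\label{lem:borel}
If some space of polynomials of dimension $M'$ is hit by no critical map with $\kappa$ parameters, then the same is true of some stable space of dimension $M'$.
\end{lemma}
\begin{proof}
Let $D$ bound the degrees in the given space. In the Grassmannian of $M'$-dimensional subspaces of $\C[z]_{\le D}$, let $\mathcal B$ be the set of spaces that no such map hits. For each $\zeta$, failing to be hit means meeting the subspace $\{p:p\circ\zeta\equiv0\}$ nontrivially. This is a Zariski closed condition. So $\mathcal B$ is a nonempty projective variety, possibly reducible.

If $\zeta$ is the critical map of $(\theta_j)$ and $A$ is an invertible affine map, then $A^{-1}\circ\zeta$ is the critical map of $(\theta_j\circ A)$. Hence $\mathcal B$ is preserved by the substitutions
\[
z_j\mapsto a_{j0}+\sum_{1\le i\le j}a_{ji}z_i,\qquad a_{jj}\neq0,
\]
which form a connected solvable group. Borel's fixed point theorem states that a connected solvable linear algebraic group acting algebraically on a nonempty complete variety has a fixed point \citep[Theorem 10.4]{borel}. Let $P\in\mathcal B$ be such a point. It is invariant under diagonal scalings, so it is spanned by monomials. Differentiating the translations and shears shows that it is stable.
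\end{proof}

Next we introduce maps that are easier to design. A \emph{triangular map} is the solution $z(t)$ of a system that, in some ordering of the variables, reads
\begin{equation}\label{eq:tri}
\rho_j(t)z_j=\beta_{j0}(t)+\sum_{1\le i<j}\beta_{ji}(t)z_i,\qquad j\in[n].
\end{equation}
Here all coefficients are affine functions of $t\in\C^\kappa$, and $\rho_j(0)=1$.

\begin{lemma}\label{lem:tri}
If a triangular map hits a finite-dimensional space $P$, then so does a critical map with the same number of parameters.
\end{lemma}
\begin{proof}
Consider the quadratic
\[
\sum_j\varepsilon^j\Big(\tfrac12\rho_jz_j^2-\beta_{j0}z_j-\sum_{1\le i<j}\beta_{ji}z_iz_j\Big),
\]
which is affine in $t$. After division by $\varepsilon^j$, its $j$th critical point equation is \eqref{eq:tri} with the extra term $\sum_{l>j}\varepsilon^{l-j}\beta_{lj}z_l$ on the right. For small $\varepsilon\neq0$, its Hessian at $t=0$ is therefore invertible. As $\varepsilon\to0$, its critical map converges to $z(t)$ wherever $\prod_j\rho_j(t)\ne0$. Apply Lemma~\ref{lem:limit}.
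\end{proof}

Say that affine functions $\rho_j(\tau)=1+u_j^\top\tau$ on $\C^\kappa$, indexed by a finite set $I$, are in \emph{general position} if two conditions hold. Any $\kappa$ or fewer of the $u_j$ are linearly independent, and no $\kappa+1$ of the $\rho_j$ have a common zero. Generic vectors $u_j$ satisfy both.

\begin{lemma}\label{lem:recip}
Let $(\rho_j)_{j\in I}$ be in general position. Suppose the top-degree homogeneous part $p_{\rm top}$ of a polynomial $p$ has a monomial involving at most $\kappa$ variables. Then $p((1/\rho_j)_{j\in I})\not\equiv0$.
\end{lemma}
\begin{proof}
Choose $S\subset I$ of size $\min(\kappa,|I|)$ containing the variables of that monomial. Choose $\xi$ with support exactly $S$ and $p_{\rm top}(\xi)\ne0$. Let $\tau_\varepsilon$ solve $\rho_j(\tau_\varepsilon)=\varepsilon/\xi_j$ for $j\in S$. If $S\ne I$, then as $\varepsilon\to0$ the point $\tau_\varepsilon$ tends to the unique common zero of $(\rho_j)_{j\in S}$, where no other $\rho_j$ vanishes. So in all cases $\varepsilon/\rho_j(\tau_\varepsilon)\to\xi_j$ for every $j\in I$. Therefore $\varepsilon^{\deg p}\,p((1/\rho_j(\tau_\varepsilon))_j)\to p_{\rm top}(\xi)\ne0$.
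\end{proof}

By Lemmas~\ref{lem:borel} and~\ref{lem:tri}, it suffices to hit each stable $P$ of dimension at most $M$ with a triangular map. We treat the two cases in the definition of $m(M)$.

\paragraph{Case (i): $\kappa=\lfloor\log_2M\rfloor$ parameters.}
A monomial of $P$ involving $l$ variables has at least $2^l$ divisors, and they all lie in $P$. Hence $l\le\kappa$. By Lemma~\ref{lem:recip}, the triangular map $z_j=1/\rho_j(\tau)$ hits $P$.

\paragraph{Case (ii): $5a-2$ parameters, where $M\le b^a$ and $2a^3b^2\le n$.}
Let $s=ab$, and split the variables into $x=(z_1,\dots,z_s)$ and $w=(z_{s+1},\dots,z_n)$. We will see that $P$ has low degree in $w$, so Lemma~\ref{lem:recip} can handle those variables. The degree in $x$ may be large. For these variables we use a monomial substitution, computed inside one block of $w$.

\emph{Low degree in $w$.} Suppose a monomial of $P$ has degree at least $a$ in $w$. By differentiation, $P$ contains a monomial in $w$ alone of each degree $0,\dots,a$. Applying the operators $x_l\partial_{w_j}$, it contains every monomial in $x$ of degree at most $a$. There are $\binom{ab+a}{a}\ge(b+1)^a>M$ of these, a contradiction. So every element of $P$ has degree at most $a-1$ in $w$.

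\emph{Separating the exponents of $x$.} Let $\Gamma\subset\mathbb Z_{\ge0}^s$ be the set of $x$-exponents of monomials of $P$, so $|\Gamma|\le M$. Draw $\omega_1,\dots,\omega_s$ independently and uniformly from $\{0,\dots,b-1\}^{2a}$. For $\gamma\ne\gamma'$, the event $\sum_l(\gamma_l-\gamma'_l)\omega_l=0$ has probability at most $b^{-2a}$. There are fewer than $M^2\le b^{2a}$ pairs in $\Gamma$. We may therefore fix the $\omega_l$ so that
\begin{equation}\label{eq:distinct}
\text{the vectors }\textstyle\sum_l\gamma_l\omega_l,\ \gamma\in\Gamma,\text{ are distinct.}
\end{equation}

\emph{The triangular map.} Partition $w$ into $a$ blocks, each of size at least $s(2a(b-1)+1)$. This is possible because
\[
s+as\big(2a(b-1)+1\big)\le2a^2bs=2a^3b^2\le n .
\]
Let $\iota(j)\in[a]$ be the block containing $w_j$. The parameters are $t\in\C^{2a}$, $\sigma\in\C^a$ and $\tau,\tau'\in\C^{a-1}$, which makes $5a-2$ in all. Put
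\[
\rho_j=1+u_j^\top\big(\tau'-\iota(j)\tau\big).
\]
Choose the $u_j$ generically, so that for every $i\in[a]$ the functions $1+(i-\iota(j))u_j^\top\tau$ with $\iota(j)\ne i$ are in general position.

For each $l\in[s]$, write $t^{\omega_l}=t_{i_1}\cdots t_{i_L}$, where $L\le2a(b-1)$. In each block, reserve a separate chain of variables $w_{j_0},\dots,w_{j_L}$ for this $l$, and impose
\[
\rho_{j_0}w_{j_0}=1,\qquad \rho_{j_\nu}w_{j_\nu}=1+t_{i_\nu}w_{j_{\nu-1}}\quad(1\le\nu\le L).
\]
For every variable outside the chains, impose $\rho_jw_j=1$. Finally, let $w_{i,l}^{\rm end}$ be the last variable of chain $l$ in block $i$, and set
\[
x_l=\sum_{i=1}^a\sigma_i\,w_{i,l}^{\rm end}.
\]
Ordering the variables along the chains, with $x$ last, shows that this map is triangular.

\emph{The map hits $P$.} Let $0\ne p=\sum_\alpha p_\alpha(x)w^\alpha\in P$. Choose $\alpha$ with $p_\alpha\ne0$ and $|\alpha|$ as large as possible. Since $|\alpha|\le a-1$, some block $i$ contains no variable of $w^\alpha$. Restrict the parameters by taking $\sigma$ to be the $i$th basis vector and $\tau'=i\tau$, where $i$ is this block index. No $\rho_j$ vanishes identically under this restriction.

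On block $i$ we now have $\rho_j=1$, so its variables are polynomials in $t$ alone. In particular
\[
x_l(t)=t^{\omega_l}+\text{terms of lower degree}.
\]
By \eqref{eq:distinct}, the polynomials $x(t)^\gamma$, $\gamma\in\Gamma$, have distinct leading monomials in the graded lexicographic order. Hence $p_\alpha(x(t))\not\equiv0$.

Let $G(t,\tau)$ be the vector of $w$-variables outside block $i$. It is polynomial in $t$ and rational in $\tau$. Substituting the restricted map into $p$ gives an expression
\begin{equation}\label{eq:expand}
\sum_{|\alpha'|\le a-1}c_{\alpha'}(t)\,G(t,\tau)^{\alpha'}
\end{equation}
with polynomial coefficients $c_{\alpha'}$. By maximality of $|\alpha|$, no proper multiple of $w^\alpha$ by variables of block $i$ occurs in $p$. Therefore $c_\alpha(t)=p_\alpha(x(t))\not\equiv0$.

At $t=0$ we have $G_j(0,\tau)=1/\big(1+(i-\iota(j))u_j^\top\tau\big)$. By Lemma~\ref{lem:recip}, the functions $G(0,\cdot)^{\alpha'}$ with $|\alpha'|\le a-1$ are linearly independent. So there are points $\tau^{(\nu)}$ for which the square matrix $\big(G(t,\tau^{(\nu)})^{\alpha'}\big)_{\nu,\alpha'}$ is invertible at $t=0$. Its determinant is then a nonzero polynomial in $t$. If \eqref{eq:expand} vanished identically, every $c_{\alpha'}$ would be zero, a contradiction. Thus the map hits $P$. \qed

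\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

Almost surely $\Lambda_2-\Lambda_1$ is invertible. Work under $P_1(\cdot\mid Y=1)$, and let $R$ be the entry of $T$ with $e=2$, $y=1$. After an affine change of the coordinates $z$, we may assume
\[
Z_2\sim\mathcal N(0,I),\qquad R=\sum_i\big(\tfrac12a_iz_i^2+b_iz_i\big)+\text{const},\qquad a_i\ne0\text{ for all }i.
\]
Let $g=\sum_\alpha c_\alpha(z_1)z^\alpha$ be $2$-matched, and omit the terms whose coefficient is zero almost surely. The coefficients are square integrable, because $g$ is and norms on polynomials of bounded degree are equivalent. Let $I$ be the set of coordinates of $z$ that occur in $g$, and suppose $I\ne\emptyset$.

For small $|t|$, tilting by $e^{tR}$ leaves the law of $Z_1$ unchanged. It makes the coordinates of $Z_2$ independent Gaussians with means $tb_i/(1-ta_i)$ and variances $\sigma_i^2=1/(1-ta_i)$. Let $\phi(t)$ be the second moment of $g$ under this law. The definition involves only the coordinates in $I$, so it makes sense whenever $1-ta_i>0$ for all $i\in I$, and $\phi$ is a rational function of $t$. Since $g$ is $2$-matched, $\phi$ is constant near $0$, and hence constant.

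Choose $j\in I$ with $|a_j|$ largest. Among the exponents of $g$ with $\alpha_j\ge1$, choose $\alpha$ with $|\alpha|$ largest. Then $\partial_z^\alpha g=\alpha!\,c_\alpha(z_1)$. For a polynomial $G$ of independent Gaussians with variances $\sigma_i^2$, Bessel's inequality for the Hermite polynomial of index $\alpha$ gives
\[
\E G^2\ge\frac{(\E\,\partial^\alpha G)^2}{\alpha!}\prod_i\sigma_i^{2\alpha_i}.
\]
Applying this for each fixed $z_1$ and averaging yields
\[
\phi(t)\ge\alpha!\;\E[c_\alpha(Z_1)^2]\prod_{i\in I}(1-ta_i)^{-\alpha_i}.
\]
As $t$ moves from $0$ towards $1/a_j$, each $1-ta_i$ with $i\in I$ stays in $(0,2)$, and $1-ta_j\to0$. So $\phi(t)\to\infty$, a contradiction.

Thus $g$ is a function of $Z_1$. This holds under both labels because $\nu_{\pm1}$ are equivalent. Lemma~\ref{lem:recover} gives the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

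Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Take $\mu_e=\mathbf e_n$ for every $e$, and write $s=\eta_1^\top z$. We first find a function that no tilt detects but that correlates with $s$.

\begin{lemma}\label{lem:hidden}
Almost surely there is a polynomial $p$ of degree at most $4E+5$ such that $u(z)=p(z)e^{-\|z\|^2}$ satisfies
\[
\E_1[u(Z_2)\mid Y,T]=0,\qquad\sum_y\E_1[u(Z_2)s(Z_2)\mid Y=y]>0 .
\]
\end{lemma}
\begin{proof}
Let $S(z)$ list the following $2E$ functions: $\|z\|^2$, the quadratics $z^\top\Lambda_ez$ for $e\in[E]$, and $\ell_2,\dots,\ell_E$. Then $T$ is an affine function of $S$. Define
\[
DF=\det\frac{\partial(F,S)}{\partial(z_1,\dots,z_{2E+1})},\qquad J=Ds .
\]
The operator $D$ is differentiation along a polynomial vector field of degree $E+1$. This field is divergence free, by the Piola identity for the cofactors of a Jacobian matrix. So the formal adjoint of $D$ is $-D$. Also $D$ annihilates every smooth function of $S$.

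Row operations show that $J(\mathbf e_1)$ is $\pm2^{E+1}$ times the determinant of the $2E\times2E$ matrix with entries $(\Lambda_e)_{i1}$ and $(\Lambda_e)_{in}$, for $e\in[E]$ and $2\le i\le2E+1$. These are distinct free entries of the symmetric matrices $\Lambda_e$. Hence $J\not\equiv0$ almost surely.

Let $\mathcal AF=J\,D^2F-(DJ)\,DF-J^3F$. This operator commutes with multiplication by smooth functions of $S$. For a function $F$ of one variable, the chain rule gives $\mathcal A[F(s)]=J^3(F''(s)-F(s))$. In particular, for $y=\pm1$,
\begin{equation}\label{eq:kill}
\mathcal A[e^{ys}]=0,\qquad \mathcal A[se^{ys}]=2yJ^3e^{ys}.
\end{equation}
Apply the formal adjoint of $\mathcal A$ to $Js$, and set
\[
p=\mathcal A^*(Js)=D^2(J^2s)+D\big((DJ)Js\big)-J^4s .
\]
Since $\deg J=E+1$ and $D$ raises degrees by $E$, we have $\deg p\le4E+5$.

The density of $Z_2$ given $Y=y$, multiplied by $e^{-\|z\|^2}$, has the form $\chi e^{ys}$. Here $\chi>0$ is a smooth function of $S$ that has Gaussian decay and does not depend on $y$. For any real vector $\xi$, integration by parts and \eqref{eq:kill} give
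\begin{align*}
\E_1[u\,e^{\mathrm i\xi^\top T}\mid Y=y]&=\int Js\,\chi\,e^{\mathrm i\xi^\top T}\,\mathcal A[e^{ys}]\,dz=0,\\
\sum_y\E_1[u\,s\mid Y=y]&=4\int\chi\,J^4\,s\sinh s\,dz>0 .
\end{align*}
By uniqueness of Fourier transforms, the first line implies $\E_1[u\mid Y,T]=0$.
\end{proof}

We now build a dictionary that does not depend on the covariances. Let $f$ be the identity. Let $Z_1=(Z_{1,1},Z_{1,2})$ have law $\mathcal N((Y,0),I)$ given $Y$, so that $h=2Z_{1,1}$. Put $K=\binom{n+4E+5}{n}$, and let $U(z)\in\R^K$ list the bounded functions $z^\alpha e^{-\|z\|^2}$ with $|\alpha|\le4E+5$.

Let $\gamma$ be the standard Gaussian density on $\R^K$, and let $\varphi$ be a smooth compactly supported function with integral one. For a small fixed $\varepsilon>0$,
\[
\pi_z(x)=\gamma(x)-\varepsilon\,U(z)^\top\nabla\varphi(x)
\]
is a probability density for every $z$, and its mean is $\varepsilon U(z)$. Every probability kernel into a Euclidean space can be realized as a measurable function of its argument and one uniform random variable \citep[Lemma 3.22]{kallenberg}. So there is a measurable $\Psi$ such that $\Psi(Z_{1,2},z)$ has density $\pi_z$ for every $z$. The dictionary consists of $h$ and the $K$ coordinates of $\Psi(Z_{1,2},Z_2)$. It satisfies Assumption~\ref{ass:dict}.

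Write the function in Lemma~\ref{lem:hidden} as $u=c^\top U$, and let $g_0=c^\top\Psi\in V$. Integration by parts gives
\[
\E_1[e^{\mathrm itg_0}\mid Y,h,Z_2]=e^{-t^2\|c\|^2/2}+\mathrm it\varepsilon\,u(Z_2)\int e^{\mathrm itc^\top x}\varphi(x)\,dx .
\]
Since $h$ and $Z_2$ are independent given $Y$, the second term has conditional mean zero given $(Y,h,T)$. Thus $g_0\sim\mathcal N(0,\|c\|^2)$ is independent of $(Y,h,T)$. For every $\delta$, the feature $g=h+\delta g_0$ is therefore independent of $T$ given $Y$. So it has the same class-conditional law in all tilted environments.

Finally, $\E_1[g_0\mid Y,Z_2]=\varepsilon u(Z_2)$. By \eqref{eq:logit},
\[
\cL(g)=\cL(h)-4\delta\varepsilon\sum_y\E_1[u\,s\mid Y=y]+2\delta^2\|c\|^2 .
\]
By Lemma~\ref{lem:hidden}, this is less than $\cL(h)$ for small $\delta>0$. \qed

\end{document}
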